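\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Mean Field Fluctuations of Neural Networks:\\ A Gaussian Free Field and a Breakdown after $N^{3/2}$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long the central limit theorem remains true for a network with $N$ hidden units trained by stochastic gradient descent on noisy labels. We assume that the label noise has constant variance and that the square root of the mean-field excess risk is integrable in time. No spectral gap, regularization or finite input set is needed. The theorem, known for $O(N)$ steps, holds for $o(N^{3/2})$ steps. At order $N^{3/2}$ the fluctuations acquire an explicit deterministic shift, which is nonzero for the usual activations whenever the initial law has a density. We also find the long-time limit of the Gaussian fluctuation process. For sufficiently rich inputs, the signed measure that represents the network loses the white noise of its initialization, and fluctuates instead as a massive Gaussian free field.
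\end{abstract}

\section{Introduction}

A neural network with one hidden layer of $N$ units, trained by stochastic gradient descent (SGD) with steps of order $1/N$, is an interacting particle system. The empirical measure of its parameters has a deterministic mean-field limit \cite{CB,MMN,RVE,SS1}. Sirignano and Spiliopoulos \cite{SS2} proved that the error, multiplied by $\sqrt N$, converges to the solution $\bar\eta$ of a linear stochastic partial differential equation (SPDE). They read their theorems as saying that the number of steps should be of order $N$. Training need not stop there, and we ask what happens if it continues. For how many steps does $\bar\eta$ describe the network, and what does $\bar\eta$ look like by then?

We answer both questions for noisy labels, when the mean-field limit converges at an integrable rate. The central limit theorem (CLT) lasts for $o(N^{3/2})$ steps and, under a mild nondegeneracy condition, no longer. It is ended by second-order terms that are negligible in \cite{SS2}, and we obtain the limit law in the critical window. Long before that, $\bar\eta$ has reached an equilibrium. On the part of the empirical measure that the data can see, the equilibrium covariance is a Dirichlet form.

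The main difficulty is that the linearized dynamics have no rate of contraction. The Hessian of the risk is a compact operator, which in general has an infinite-dimensional kernel and positive eigenvalues accumulating at zero. We use an energy inequality whose constants do not depend on time, together with the fact that a smooth activation excites only $N^{o(1)}$ directions. The initialization error is absorbed by a small change of the output weights. One quadratic term then remains, exactly of the order of the fluctuations, and we show that it concentrates around its mean.

The CLT of \cite{SS2} has been extended to mini-batches and added noise \cite{DGMN} and refined through conservative SPDEs \cite{GGK}. Descours et al.\ \cite{DGL} express its covariance through a backward equation, which we use in Lagrangian form. These results concern $O(N)$ steps. The closest work on long times is by Chen, Rotskoff, Bruna and Vanden-Eijnden \cite{CRBV}, following a formal argument in \cite{RVE}. For gradient flow on a finite data set they let $N\to\infty$ first, and show that the time-averaged output fluctuations then vanish. Their hypothesis is $\int_0^\infty t\rho_t\,dt<\infty$, where $\rho_t^2$ is the mean-field excess risk. Like us, they use that the network is linear in its output weights. Glasgow and Bruna \cite{GB} bound the output error of gradient descent uniformly in time under the condition $\int_0^\infty\rho_t\,dt<\infty$, which we adopt, and they ask about other observables. Time-uniform concentration bounds for regularized SGD are in \cite{GNS}. None of these papers gives a limit law at times that grow with $N$.

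For a fixed model, label noise is known to drive SGD slowly along the minimizers, down the gradient of the trace of the Hessian \cite{BGVV,DML,LWA,SSP}. Our shift is the mean-field form of that drift. Its formula and the exponent $3/2$ can be guessed from these works, and our splitting of the error into a fast linear part and a slow part follows \cite{BGVV,DML}. Their theorems fix the dimension or have constants that depend on it. Here the dimension is of the order of the inverse step size.

We now describe the model. Let $D=d+1$, $z=(c,w)\in\R\times\R^d$ and $\phi_x(z)=c\,\sigma(w\cdot x)$. With $h=\alpha/N$ and $\alpha>0$ fixed, SGD is
\begin{equation}\label{sgd}
Z^i_{k+1}=Z^i_k+h\,\big(y_k-g_k(x_k)\big)\nabla\phi_{x_k}(Z^i_k),\qquad g_k(x)=\frac1N\sum_{i=1}^N\phi_x(Z^i_k),
\end{equation}
where $Z_k^i=(c_k^i,w_k^i)$. Let $\mu^N_t$ be the empirical measure of the $Z^i_{\lfloor t/h\rfloor}$. Our time variable is $\alpha$ times that of \cite{SS2}, and time $s\sqrt N$ corresponds to $sN^{3/2}/\alpha$ steps. The first assumption is that of \cite{SS2}.

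\begin{assumption}\label{A1}
The activation $\sigma$ is in $C_b^\infty(\R)$. The samples $(x_k,y_k)$ are i.i.d.\ with a compactly supported law $\pi$. The $Z^i_0$ are i.i.d.\ with a compactly supported law $\bar\mu_0$, and are independent of the samples.
\end{assumption}

We also write $\pi$ for the law of $x$, and $\mathcal X$ for the support of that law. Let $g^*(x)=\E[y\mid x]$.

\subsection{Limit Theorems on Bounded Time Intervals}

The mean-field limit $\bar\mu_t$ is the image of $\bar\mu_0$ under the flow
\begin{equation}\label{flow}
\partial_tX_t(z)=-\int\bar r_t(x)\nabla\phi_x(X_t(z))\,\pi(dx),\qquad X_0(z)=z,\qquad \bar r_t(x)=\la\phi_x,\bar\mu_t\ra-g^*(x).
\end{equation}
Set $\eta^N_t=\sqrt N(\mu^N_t-\bar\mu_t)$ and fix $J\ge3\lceil D/2\rceil+7$. For a bounded open box $\Theta$, let $W^{-J,2}$ be the dual of $W^{J,2}_0(\Theta)$. Test functions are extended by zero.

\begin{theorem}[\cite{SS1,SS2}]\label{old}
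Under Assumption \ref{A1}, for every $T<\infty$, the process $\eta^N$ converges in distribution in $D_{W^{-J,2}}([0,T])$ to a continuous Gaussian process $\bar\eta$. For a Gaussian martingale $\bar M$, it solves
\[
\la f,\bar\eta_t\ra=\la f,\bar\eta_0+\bar M_t\ra-\int_0^t\!\!\int\Big[\bar r_u(x)\la\nabla\phi_x\cdot\nabla f,\bar\eta_u\ra+\la\phi_x,\bar\eta_u\ra\la\nabla\phi_x\cdot\nabla f,\bar\mu_u\ra\Big]\pi(dx)\,du .
\]
\end{theorem}

\subsection{Main Result: The Lifetime of the Central Limit Theorem}

\begin{assumption}\label{A2}
(a) $\Var(y\mid x)=\tau^2$ is constant. (b) With $\rho_t=\|\bar r_t\|_{L^2(\pi)}$, we have $R=\int_0^\infty\rho_t\,dt<\infty$.
\end{assumption}

Part (b) concerns only the deterministic limit. It holds when the excess risk is $O(t^{-p})$ for some $p>2$. Verifying it for a given target is a separate problem, open in general; see \cite{GB} for numerical evidence. It is trivial when $g^*(x)=\la\phi_x,\bar\mu_0\ra$, which includes a centered initialization trained on pure noise. Lemma \ref{example} gives nonconstant examples for arbitrary input laws.

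By Lemma \ref{flowlemma} below, $\bar\mu_t$ has a limit $\bar\mu_\infty$. We fix a box $\Theta$ containing the supports of all $\bar\mu_t$, $0\le t\le\infty$. Let $\Pi$ be the orthogonal projection of $L^2(\bar\mu_\infty;\R^D)$ onto the closed span of $\{\nabla\phi_x:x\in\mathcal X\}$. Define
\[
V(z)=\int|\nabla\phi_x(z)|^2\pi(dx),\qquad
\la f,\mathcal D\ra=-\frac{\alpha\tau^2}4\int\nabla f\cdot(I-\Pi)\nabla V\,d\bar\mu_\infty .
\]
Call $f\in C^2(\R^D)$ \emph{admissible} if its $C^2$ norm $\|f\|_{(M)}$ on the strip $\{|c|\le M\}$ is finite for every $M$.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2} there are independent centered Gaussian elements $\mathcal G$ and $\mathcal I$ of $W^{-J,2}$, with
\[
\Var\la f,\mathcal G\ra=\frac{\alpha\tau^2}2\int|\Pi\nabla f|^2d\bar\mu_\infty
\]
and with $\Var\la f,\mathcal I\ra$ given by \eqref{frozen}, for which the following hold in distribution in $W^{-J,2}$.
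\begin{enumerate}
\item[(i)] $\bar\eta_t\to\mathcal G+\mathcal I$ as $t\to\infty$.
\item[(ii)] If $t_N\to\infty$ and $t_N/\sqrt N\to s\in[0,\infty)$, then
\[
\eta^N_{t_N}\longrightarrow\mathcal G+\mathcal I+s\,\mathcal D .
\]
\end{enumerate}
The convergence in (ii) also holds jointly for finitely many admissible test functions, with the same formulas for the means and variances.
\end{theorem}

The field $\mathcal I$ is what remains of the initialization and of the early samples, while $\mathcal G$ is produced by the late samples. Let $d_{\rm BL}$ be the bounded Lipschitz distance between laws on $W^{-J,2}$.

\begin{corollary}\label{life}
Under Assumptions \ref{A1} and \ref{A2}, if $T_N=o(\sqrt N)$ then
\begin{equation}\label{valid}
\sup_{t\le T_N}d_{\rm BL}\big(\mathrm{Law}(\eta^N_t),\mathrm{Law}(\bar\eta_t)\big)\to0 .
\end{equation}
Suppose also that $\tau>0$, $\bar\mu_0$ has a density, $\sigma'\ne0$ almost everywhere and $\mathcal X\ne\{0\}$. Then $\mathcal D\neq0$, and \eqref{valid} holds only if $T_N=o(\sqrt N)$.
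\end{corollary}

The network depends on its parameters only through the signed measure $\frac1N\sum_ic^i\delta_{w^i}$, that is, through test functions $c\psi(w)$. For these the limit is fully explicit.

\begin{corollary}\label{gff}
Let $t_N$ be as in Theorem \ref{main}(ii). Let $\psi\in C_b^2(\R^d)$ be such that $\nabla(c\psi)$ is in the range of $\Pi$. Then
\begin{equation}\label{dirichlet}
\la c\psi,\eta^N_{t_N}\ra\longrightarrow\mathcal N\Big(0,\ \frac{\alpha\tau^2}2\int\big(\psi^2+c^2|\nabla\psi|^2\big)\,d\bar\mu_\infty\Big).
\end{equation}
The condition always holds for $\psi(w)=\sigma(w\cdot x)$ with $x\in\mathcal X$. If $\mathcal X$ has an interior point, it holds for every $\psi$ when $\sigma$ is real analytic with $\sigma^{(j)}(0)\ne0$ for all $j\ge0$, and for every odd $\psi$ when $\sigma=\tanh$.
\end{corollary}

A $\tanh$ network depends only on the odd part of its signed measure, so the last restriction is the natural one. At time zero the variance of $\la c\psi,\eta^N_0\ra$ is $\Var_{\bar\mu_0}(c\psi)$, which contains no derivative. The variance in \eqref{dirichlet} is a Dirichlet form with a mass term. The limit is thus the massive Gaussian free field of that form, paired with $\psi$ through the form itself. It depends on the activation, the inputs and the initialization only through $\bar\mu_\infty$. Linear statistics of two-dimensional Coulomb gases fluctuate in the same way \cite{RV,LS}. A related suppression of long-range fluctuations under SGD-type noise has been reported for physical particle models \cite{AZM}.

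Taking $\psi=\sigma(w\cdot x)$ shows that the predictions fluctuate with covariance $\alpha\tau^2/2$ times the final tangent kernel, for every $s$. The breakdown is therefore invisible in the predictions on $\mathcal X$. It is visible in the trace $\la V,\mu^N_t\ra$ of the tangent kernel.

\subsection{Outline of Paper}

Section \ref{spaces} introduces the linearized flow and its backward equation. Section \ref{prelim} expands SGD around independent particles, and Section \ref{bounds} bounds the error up to times of order $\sqrt N$. Section \ref{drift} identifies the drift. Section \ref{long} sends time to infinity in the backward equation. The results above are proved in Section \ref{proof}, and Section \ref{conclusion} concludes.

\section{Hilbert Spaces and the Backward Equation}\label{spaces}

Assumptions \ref{A1} and \ref{A2} are in force from now on. Constants $C$ depend neither on $N$ nor on time. Hilbert norms and operator norms are written $\|\cdot\|$, inner products $(\cdot,\cdot)$, and Hilbert--Schmidt norms $\|\cdot\|_{\HS}$.

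Let $\mathcal H=L^2(\bar\mu_0;\R^D)$. Define $A_t:\mathcal H\to L^2(\pi)$ and $B_t:\mathcal H\to\mathcal H$ by
\[
(A_tv)(x)=\int\nabla\phi_x(X_t(z))\cdot v(z)\,\bar\mu_0(dz),\qquad
(B_tv)(z)=\int\bar r_t(x)\nabla^2\phi_x(X_t(z))\,v(z)\,\pi(dx).
\]
Let $Q$ be a bounded open box containing $\supp\bar\mu_0$.

\begin{lemma}\label{flowlemma}
The function $\rho_t$ is nonincreasing. On $Q$ we have $|\partial_tX_t|+|\partial^2_tX_t|\le C\rho_t$, and $\sup_t\|X_t\|_{C^m(\bar Q)}<\infty$ for every $m$. The maps $X_t$ converge uniformly on $Q$ to a bi-Lipschitz map $X_\infty$. Moreover $\|A_t\|\le C$, $\|B_t\|\le C\rho_t$, and
\begin{equation}\label{hardy}
\int_0^\infty\|A_t-A_\infty\|^2dt<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Write $X_t=(c_t,w_t)$. Then $|\partial_tc_t|\le\|\sigma\|_\infty\rho_t$ and $|\partial_tw_t|\le C|c_t|\rho_t$. Hence $X_t$ converges, and $X_t(Q)$ stays in a fixed ball. On this ball every spatial derivative of the velocity in \eqref{flow} is $O(\rho_t)$. Gronwall's lemma gives the $C^m$ bounds and the two-sided Lipschitz bound.

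Next, $\partial_tX_t=-A_t^*\bar r_t$ and $\partial_t\bar r_t=-A_tA_t^*\bar r_t$. This bounds $\partial_t^2X_t$ and gives $\partial_t\rho_t^2=-2\|\partial_tX_t\|^2$. In particular $t\rho_t\le R$. Hardy's inequality and an integration by parts yield
\[
\int_0^\infty\|X_t-X_\infty\|^2dt\le4\int_0^\infty t^2\|\partial_tX_t\|^2dt\le4\int_0^\infty t\rho_t^2\,dt\le4R^2 .
\]
Since $\|A_t-A_\infty\|\le C\|X_t-X_\infty\|$, this proves \eqref{hardy}.
\end{proof}

For a sequence $(u_k)$ of vectors, write $|u|_p=(\sum_{k<n}h\|u_k\|^p)^{1/p}$. The next lemma takes the place of a spectral gap. It does not depend on the order of the operators, so we may also use it backward in time.

\begin{lemma}\label{energy}
Let $\mathsf A_k,\mathsf B_k$ be operators between Hilbert spaces with $h\|\mathsf A_k\|^2\le1$ and $\sum_kh\|\mathsf B_k\|\le C_0$. If
\[
u_{k+1}=u_k-h\mathsf A_k^*(\mathsf A_ku_k+p_k)-h\mathsf B_ku_k+hb_k,
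\]
then $\max_{k\le n}\|u_k\|+|\mathsf Au|_2\le C(\|u_0\|+|p|_2+|b|_1)$, where $C$ depends only on $C_0$. The same holds for the corresponding differential equation, with integrals in place of sums.
\end{lemma}

\begin{proof}
If $\mathsf B=0$ and $b=0$, then
\[
\|u_{k+1}\|^2\le\|u_k\|^2-2h(\mathsf A_ku_k,\mathsf A_ku_k+p_k)+h\|\mathsf A_ku_k+p_k\|^2=\|u_k\|^2-h\|\mathsf A_ku_k\|^2+h\|p_k\|^2,
\]
and we sum over $k$. The term $b$ is handled by superposition, treating $hb_k$ as an initial value at step $k+1$. Finally, include $-\mathsf B_ku_k$ in $b_k$ and apply Gronwall's lemma. The continuous case is proved in the same way.
\end{proof}

Let $M_0=\max_{\supp\bar\mu_0}|c|+\|\sigma\|_\infty R$, and let $f$ be admissible with $\|f\|_{(M_0)}\le1$. For a given $t$, let $v_u=v^t_u$ solve, in $C(\supp\bar\mu_0;\R^D)$, the backward equation
\begin{equation}\label{back}
\partial_uv_u=A_u^*a_u+B_uv_u,\qquad a_u=A_uv_u,\qquad v_t=\nabla f(X_t),\qquad 0\le u\le t.
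\end{equation}
Lemma \ref{energy} bounds $\|v_u\|$ and $\int_0^t\|a_u\|^2du$. Pointwise in $z$ we have $|\partial_uv_u|\le C\|a_u\|+C\rho_u|v_u|$. Using Gronwall's lemma and differentiating \eqref{back}, we obtain
\begin{gather}
\|v_u\|+\|\partial_uv_u\|+\|a_u\|_\infty+\|\partial_ua_u\|_\infty+\int_0^t\|a_u\|^2du\le C,\label{vL2}\\
\|v_u\|_\infty+\|\partial_uv_u\|_\infty+\|\partial_u^2v_u\|_\infty\le C(1+\sqrt t).\label{vsup}
\end{gather}
The limit laws will be expressed through
\begin{align}
F_t(z)&=f(X_t(z))-\int_0^t\!\!\int a_u(x)\phi_x(X_u(z))\,\pi(dx)\,du,\label{F}\\
\Sigma_t(f)&=\Var_{\bar\mu_0}(F_t)+\alpha\int_0^t\Var_\pi\big[(y-\la\phi_x,\bar\mu_u\ra)\,a_u(x)\big]du,\label{Sigma}\\
\mathcal D_t(f)&=-\frac{\alpha\tau^2}4\int_0^t(v_u,\nabla V(X_u))\,du .\label{Dt}
\end{align}
Formula \eqref{Sigma} is the variance formula of \cite{DGL}, written along the flow.

\section{Preliminary Calculations}\label{prelim}

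In Sections \ref{prelim}--\ref{drift} we fix $S\ge1$ and $\kappa=1/100$, take $N$ large, and consider a time $t=nh\le S\sqrt N$. Constants may depend on $S$. An integer subscript $k$ on a mean-field quantity refers to time $kh$. Since $\rho$ is monotone, $\sum_kh\rho_k\le R+1$. Let $\mathcal F_k$ be generated by the initialization and the first $k$ samples. Write $\E_0$ and $\Cov_0$ for conditioning on $\mathcal F_0$.

Give $\mathcal H_N=(\R^D)^N$ the inner product $(u,u')=\frac1N\sum_iu^i\cdot u'^i$. As in \cite{SS2}, we compare SGD with the independent particles $X^i_k=X_{kh}(Z^i_0)$. Let $\delta_k=(Z^i_k-X^i_k)_i\in\mathcal H_N$. For $u\in\mathcal H_N$ and $p\in L^2(\pi)$, define
\[
(\hat A_ku)(x)=\frac1N\sum_i\nabla\phi_x(X^i_k)\cdot u^i,\qquad
(\hat B_k[p]u)^i=\int p(x)\nabla^2\phi_x(X^i_k)\,u^i\,\pi(dx),\qquad\hat B_k=\hat B_k[\bar r_k].
\]
Then $\|\hat A_k\|_{\HS}\le C$, $\|\hat A_ku\|_\infty\le C\|u\|$ and $\|\hat B_k[p]\|\le C\|p\|$. Put $r_k=g_k-g^*$ and define $\tilde r_k$ and $q_k$ by
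\begin{equation}\label{res}
\tilde r_k=r_k-\bar r_k=e_k+\hat A_k\delta_k+q_k,\qquad e_k(x)=\la\phi_x\circ X_{kh},\mu^N_0-\bar\mu_0\ra .
\end{equation}
The sampling noise along the independent particles is
\[
m^i_k=\big(y_k-g^*(x_k)-\bar r_k(x_k)\big)\nabla\phi_{x_k}(X^i_k)+(\hat A_k^*\bar r_k)^i .
\]
Given $\mathcal F_0$, the $m_k$ are independent, centered and uniformly bounded. By Assumption \ref{A2}(a), $\E_0(u,m_k)^2=\tau^2\|\hat A_ku\|^2+\Var_\pi(\bar r_k\hat A_ku)$. Hence
\begin{equation}\label{covm}
\Cov_0(m_k)\le C\hat A_k^*\hat A_k,\qquad\|\Cov_0(m_k)-\tau^2\hat A_k^*\hat A_k\|\le C\rho_k^2 .
\end{equation}

Define the martingale difference $\tilde m_k$ by $Z_{k+1}-\E[Z_{k+1}\mid\mathcal F_k]=h(m_k+\tilde m_k)$. Subtracting \eqref{flow} from \eqref{sgd} and expanding $\nabla\phi_x$ around $X_k^i$ gives
\begin{equation}\label{delta}
\delta_{k+1}=\delta_k-h\hat A_k^*\tilde r_k-h\hat B_k\delta_k-h\hat B_k[\tilde r_k]\delta_k+h(m_k+\tilde m_k+\omega_k).
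\end{equation}
Here $\omega_k$ collects the Taylor remainder and the error of one Euler step for \eqref{flow}. Let $M\ge M_0$. As long as $\max_i|c^i_k|\le M$, we have, with $C$ depending on $M$,
\begin{equation}\label{rem}
\begin{gathered}
\|q_k\|_\infty\le C\|\delta_k\|^2,\qquad\|\tilde m_k\|\le C(\|\delta_k\|+\|\tilde r_k\|_\infty),\\
|\omega^i_k|\le C\|r_k\|\min(|\delta^i_k|,|\delta_k^i|^2)+Ch\rho_k .
\end{gathered}
\end{equation}

Let $L_k=I-h\hat A_k^*\hat A_k-h\hat B_k$, which is symmetric, and let $P_{k,j}=L_{k-1}\cdots L_j$. These operators are $\mathcal F_0$-measurable, and $\|P_{k,j}\|\le C$. We split $\delta=\xi+\chi+\zeta$, where all three sequences start at zero and
\begin{equation}\label{split}
\begin{gathered}
\xi_{k+1}=L_k\xi_k+hm_k,\qquad\chi_{k+1}=L_k\chi_k+h\tilde m_k,\\
\zeta_{k+1}=\zeta_k-h\hat A_k^*r^{\rm s}_k-h\hat B_k\zeta_k+hb_k .
\end{gathered}
\end{equation}
In the last equation $r^{\rm s}_k=\hat A_k\zeta_k+e_k+q_k$ is the slow part of the residual, and $b_k=\omega_k-\hat B_k[\tilde r_k]\delta_k$. Thus
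\begin{equation}\label{ressplit}
\tilde r_k=\hat A_k\xi_k+\hat A_k\chi_k+r^{\rm s}_k .
\end{equation}

\section{Uniform Bounds}\label{bounds}

The aim of this section is Lemma \ref{apriori}, which bounds $\xi$, $\chi$ and $\zeta$ for all $k\le n$. We use the following consequence of \cite[Theorem 3.4]{Pin}. Suppose that a Hilbert-valued martingale starts at zero, has increments of norm at most $a$, and has conditional variances summing to at most $\varsigma^2$. Then its norm ever exceeds $\lambda$ with probability at most
\begin{equation}\label{pin}
2\exp\big(-\lambda^2/(2\varsigma^2+2a\lambda/3)\big).
\end{equation}

\subsection{The linear response to the sampling noise}

\begin{lemma}\label{dim}
For all $j,k\le n$ and every initialization in $(\supp\bar\mu_0)^N$,
\[
\sum_{j\le l<n}h\|\hat A_lP_{l,j}\|_{\HS}^2\le CN^\kappa,\qquad\sum_{l<k}h\|\hat A_lP^*_{k,l+1}\|^2_{\HS}\le CN^\kappa .
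\]
\end{lemma}

\begin{proof}
By Lemma \ref{flowlemma}, the fields $\nabla\phi_x(X_u(\cdot))$ are bounded in every $C^m(\bar Q)$, uniformly in $x\in\mathcal X$ and $u\ge0$. By Jackson's theorem, each is within $C/N$ in the uniform norm of a polynomial field of degree at most $N^{\kappa/D}$. Let $\Pi_0$ be the orthogonal projection of $\mathcal H_N$ onto the values of such polynomial fields at $(Z^i_0)_i$. It has rank at most $CN^\kappa$, and $\|\hat A_l(I-\Pi_0)\|_{\HS}\le C/N$.

Let $P^0$ be the propagator without the terms $\hat B_l$, and let $u$ be a unit vector. Apply Lemma \ref{energy} first to $P^0_{l,j}u$, and then to $P^0_{l,j}u-u$ with $p_l=\hat A_lu$. This gives
\[
\sum_lh\|\hat A_lP^0_{l,j}u\|^2\le C\min\Big(1,\sum_lh\|\hat A_lu\|^2\Big).
\]
Sum over orthonormal bases of the range and of the kernel of $\Pi_0$. The result is at most $CN^\kappa+Ct/N^2$, which is the first bound for $P^0$. It passes to $P$ by Minkowski's inequality, because
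\[
P_{l,j}=P^0_{l,j}-\sum_{j\le i<l}hP^0_{l,i+1}\hat B_iP_{i,j},\qquad\sum_ih\|\hat B_iP_{i,j}\|\le C.
\]
The second bound is the first one with time reversed.
\end{proof}

\begin{lemma}\label{xi}
Let $\Gamma_k=\Cov_0(\xi_k)$.
\begin{enumerate}
\item[(a)] $\Gamma_k=\frac{h\tau^2}2I+h\sum_{j\le k}P_{k,j}U_jP^*_{k,j}$ with $\sum_{j\le n}\|U_j\|\le C$. In particular $\|\Gamma_k\|\le Ch$ and $\E_0\|\hat A_k\xi_k\|^2\le Ch$.
\item[(b)] For $\mathcal F_0$-measurable operators $\mathcal T_k$ from $L^2(\pi)$ to $\R$ or to $\mathcal H_N$,
\[
\E_0\Big\|\sum_{k<n}h\,\mathcal T_k\hat A_k\xi_k\Big\|^2\le Ch\sum_{k<n}h\|\mathcal T_k\|^2_{\HS}.
\]
\item[(c)] $\max_{k\le n}\|\xi_k\|\le N^{-1/2+\kappa}$ with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Gamma_{k+1}=L_k\Gamma_kL_k+h^2\Cov_0(m_k)$. By induction the formula in (a) holds with
\[
U_0=-\tfrac{\tau^2}2I,\qquad U_{k+1}=\tfrac{\tau^2}2(L_k^2-I)+h\Cov_0(m_k).
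\]
By \eqref{covm} the terms $h\tau^2\hat A_k^*\hat A_k$ cancel, so $\|U_{k+1}\|\le C(h\rho_k+h^2)$. This proves (a).

For (b), taking coordinates reduces the claim to $\mathcal T_k=(p_k,\cdot)$. Solve $u_k=L_ku_{k+1}+h\hat A_k^*p_k$ with $u_n=0$. Summation by parts gives $\sum_kh(p_k,\hat A_k\xi_k)=\sum_kh(u_{k+1},m_k)$. By \eqref{covm} and Lemma \ref{energy}, its conditional variance is at most $Ch\sum_kh\|\hat A_ku_{k+1}\|^2\le Ch|p|_2^2$.

For (c), write $\xi_k=\sum_{l<k}hP_{k,l+1}m_l$. The summands have norm at most $Ch$. By \eqref{covm} and Lemma \ref{dim}, their total variance is at most $ChN^\kappa$. Apply \eqref{pin} and a union bound over the $O(N^{3/2})$ values of $k$.
\end{proof}

\subsection{Absorbing the initialization error}

The forcing $e_k$ has size $N^{-1/2}$ and does not decay, so a direct use of Lemma \ref{energy} would lose a factor $\sqrt t$. We avoid this by reweighting the particles. The following lemma is a kernel quadrature estimate of the kind studied in \cite{Bach}. It is proved in Appendix \ref{appA}.

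\begin{lemma}\label{quad}
Let $m$ be large enough and let $\epsilon>0$. On an event $\Omega^0_N\in\mathcal F_0$ of probability at least $1-\epsilon$, there are numbers $\beta_i$ with $\frac1N\sum_i\beta_i^2\le CN^{-1+\kappa}$ such that, for all $\psi$ in the unit ball of $W^{m,2}(Q)$,
\[
|\la\psi,\mu^N_0-\bar\mu_0\ra|\le CN^{-1/2},\qquad
\Big|\frac1N\sum_i(1+\beta_i)\psi(Z^i_0)-\la\psi,\bar\mu_0\ra\Big|\le CN^{-3/4+\kappa}.
\]
\end{lemma}

Here and below constants may depend on $\epsilon$. Let $\zeta^{*}_k\in\mathcal H_N$ have entries $(\beta_ic_{kh}(Z^i_0),0)$. Since $\phi_x=c\,\partial_c\phi_x$, we have $(\hat A_k\zeta^*_k)(x)=\frac1N\sum_i\beta_i\phi_x(X^i_k)$. Take $\psi$ proportional to $\phi_x\circ X_{kh}$ and use Lemma \ref{flowlemma}. On $\Omega_N^0$ this gives $\|e_k\|_\infty\le CN^{-1/2}$ and
\begin{equation}\label{corr}
|\hat A\zeta^*+e|_2+\max_k\|\zeta^*_k\|+\sum_k\|\zeta^*_{k+1}-\zeta^*_k\|\le CN^{-1/2+\kappa}.
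\end{equation}

\subsection{Uniform bound on the coupling error}

\begin{lemma}\label{apriori}
For each $\epsilon>0$ there are $M\ge M_0$ and events $\Omega_N\subset\Omega^0_N$, of probability at least $1-3\epsilon$ for large $N$, on which $\max_{i,\,k\le n}|c^i_k|\le M$, $|\tilde r|_1\le C$ and
\[
\max_{k\le n}\big(\|\delta_k\|+\|\zeta_k\|\big)+|r^{\rm s}|_2+|b|_1\le CN^{-1/2+\kappa},\qquad\max_{k\le n}\|\chi_k\|\le N^{-3/4+3\kappa}.
\]
Consequently $|\tilde r-\hat A\xi|_2\le CN^{-1/2+3\kappa}$ on $\Omega_N$.
\end{lemma}

\begin{proof}
By Lemma \ref{xi}(a), $\E|\hat A\xi|_1\le Ct\sqrt h\le C$. Choose $M_1$ so that $|\hat A\xi|_1\le M_1$ with probability at least $1-\epsilon$, and set $M=M_0+\|\sigma\|_\infty(M_1+2)+1$. Let $\nu$ be the first $k\le n$ at which one of the inequalities
\begin{equation}\label{boot}
\|\delta_k\|\le N^{-1/2+2\kappa},\qquad\sum_{j<k}h\|\tilde r_j\|\le M_1+1,\qquad\max_i|c^i_k|\le M
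\end{equation}
fails, and let $\nu=n$ if there is no such $k$. On $\Omega^0_N$, for $k<\nu$, \eqref{res} and \eqref{rem} give
\begin{equation}\label{stopped}
\|q_k\|_\infty\le CN^{-1+4\kappa},\qquad\|\tilde r_k\|_\infty+\|\tilde m_k\|\le CN^{-1/2+2\kappa}.
\end{equation}
In particular $\sum_{k<\nu}h\|\tilde r_k\|\le M_1+2$.

Note that $nh^2\le CN^{-1/2}$. For each $k$, apply \eqref{pin}, given $\mathcal F_0$, to $\sum_{j<k}hP_{k,j+1}\tilde m_j1_{\{j<\nu\}}$. On $\Omega^0_N$, outside an event of probability $o(1)$, we get $\max_{k\le\nu}\|\chi_k\|\le N^{-3/4+3\kappa}$. The martingale part of $c^i_{k\wedge\nu}$ has increments $O(h)$. Outside another such event it is at most $1$ in absolute value, for all $i$ and $k$. Let $\Omega_N$ be the part of $\Omega_N^0$ where these two bounds, the bound $|\hat A\xi|_1\le M_1$ and the bound of Lemma \ref{xi}(c) all hold.

We now work on $\Omega_N$. The sequence $\zeta-\zeta^*$ satisfies the recursion of Lemma \ref{energy} with $p_k=\hat A_k\zeta^*_k+e_k+q_k$ and with last term $hb_k-h\hat B_k\zeta^*_k-(\zeta^*_{k+1}-\zeta^*_k)$. Also $r_k^{\rm s}=\hat A_k(\zeta_k-\zeta_k^*)+p_k$. By \eqref{corr} and \eqref{stopped}, for $l\le\nu$,
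\[
\|\zeta_l\|+\Big(\sum_{k<l}h\|r^{\rm s}_k\|^2\Big)^{1/2}\le CN^{-1/2+\kappa}+C\sum_{k<l}h\|b_k\| .
\]
By \eqref{rem}, $\|b_k\|\le C(\rho_k+\|\tilde r_k\|)(\|\zeta_k\|+N^{-1/2+\kappa})$ for $k<\nu$. The numbers $h(\rho_k+\|\tilde r_k\|)$, $k<\nu$, have a bounded sum. Gronwall's lemma therefore bounds both sides of the last display by $CN^{-1/2+\kappa}$.

It follows that $\|\delta_l\|\le CN^{-1/2+\kappa}$ for $l\le\nu$. By \eqref{ressplit},
\[
\sum_{k<\nu}h\|\tilde r_k\|\le M_1+CtN^{-3/4+3\kappa}+C\sqrt t\,N^{-1/2+\kappa}=M_1+o(1).
\]
The predictable part of $c^i_\nu-c^i_0$ is at most $\|\sigma\|_\infty\sum_{k<\nu}h\|r_k\|\le\|\sigma\|_\infty(R+M_1+2)$ in absolute value, so $|c^i_\nu|\le M$. Thus all of \eqref{boot} holds at $k=\nu$ when $N$ is large. No failure occurs, so $\nu=n$, and the lemma follows.
\end{proof}

\section{Identification of the Drift}\label{drift}

We now write $\la f,\eta^N_t\ra$ as a sum of independent variables plus a deterministic term. For $p\in L^2(\pi)$ let
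\[
Y_k[p]=\big(y_k-\la\phi_{x_k},\bar\mu_{kh}\ra\big)p(x_k)+(\bar r_k,p).
\]
This variable is centered, and $(u,m_k)=Y_k[\hat A_ku]$. We write $U=O_2(\lambda_N)$ if $\E[1_{\Omega_N}U^2]\le C\lambda_N^2$.

\begin{lemma}\label{rep}
Uniformly over $t=nh\le S\sqrt N$ and admissible $f$ with $\|f\|_{(M)}\le1$,
\begin{equation}\label{repeq}
\la f,\eta^N_t\ra=\la F_t,\eta^N_0\ra+\frac\alpha{\sqrt N}\sum_{k<n}Y_k[a_k]+\frac{\mathcal D_t(f)}{\sqrt N}+O_2(N^{-1/12+\kappa}).
\end{equation}
\end{lemma}

The proof is at the end of the section. We first treat the term that produces $\mathcal D_t$. Let $\hat v_k=(v_{kh}(Z^i_0))_i$, and define $\mathcal T_k:L^2(\pi)\to\mathcal H_N$ by $\mathcal T_kp=\hat B_k[p]\hat v_{k+1}$. Then $\|\mathcal T_k\|_{\HS}\le C\|\hat v_{k+1}\|$. By \eqref{vL2},
\begin{equation}\label{Lambda}
\E\|\hat v_k\|^2\le C,\qquad\text{so}\qquad\E\Lambda^2\le C\sqrt N,\quad\text{where }\Lambda^2=\sum_{k<n}h\|\hat v_{k+1}\|^2 .
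\end{equation}

\begin{lemma}\label{quadratic}
Let $\mathcal Q=\sum_{k<n}h(\mathcal T_k\tilde r_k,\delta_k)$. Then $\mathcal Q=-\mathcal D_t(f)/N+O_2(N^{-7/12+\kappa})$.
\end{lemma}

\begin{proof}
Let $G_k=\mathcal T_k\hat A_k\xi_k$. Lemma \ref{xi}(a) gives $\E\|G_k\|^2\le Ch$, so $\E|G|_1^2\le C$ and $\E|G|_2^2\le CN^{-1/2}$. We have
\[
\mathcal Q=\sum_kh\big(\mathcal T_k(\tilde r_k-\hat A_k\xi_k),\delta_k\big)+\sum_kh(G_k,\chi_k)+\sum_kh(G_k,\zeta_k)+\mathcal Q_0,\qquad\mathcal Q_0=\sum_kh(G_k,\xi_k).
\]
By Lemma \ref{apriori} and \eqref{Lambda}, the first two sums are $O_2(N^{-3/4+4\kappa})$.

\emph{The third sum.} We use that $G$ oscillates while $\zeta$ varies slowly. Cut the steps into at most $CN^{1/3}$ consecutive blocks $\mathsf I$, each of duration at most $\ell=N^{1/6}$. Let $\zeta_{\mathsf I}$ be the value of $\zeta$ at the start of $\mathsf I$. Lemma \ref{xi}(b) gives $\E\|\sum_{k\in \mathsf I}hG_k\|^2\le Ch\ell$. Hence
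\[
\sum_{\mathsf I}\Big(\sum_{k\in \mathsf I}hG_k,\ \zeta_{\mathsf I}\Big)=O_2\big(N^{1/3}\sqrt{h\ell}\,N^{-1/2+\kappa}\big)=O_2(N^{-7/12+\kappa}).
\]
Let $\vartheta_{\mathsf I}=\sum_{k\in \mathsf I}\|\zeta_{k+1}-\zeta_k\|$. By \eqref{split} and Lemma \ref{apriori}, on $\Omega_N$,
\[
\Big(\sum_{\mathsf I}\vartheta_{\mathsf I}^2\Big)^{1/2}\le C\sqrt\ell\,|r^{\rm s}|_2+|\hat B\zeta|_1+|b|_1\le C\sqrt\ell\,N^{-1/2+\kappa}.
\]
By Cauchy--Schwarz, replacing $\zeta_k$ by $\zeta_{\mathsf I}$ costs at most $\sqrt\ell\,|G|_2(\sum_{\mathsf I}\vartheta_{\mathsf I}^2)^{1/2}$. This is $O_2(\ell N^{-3/4+\kappa})=O_2(N^{-7/12+\kappa})$.

\emph{The variance of $\mathcal Q_0$.} Write $\mathcal Q_0=\sum_{j,l}\mathsf q_{jl}(m_j,m_l)$, with the $\mathcal F_0$-measurable bilinear forms
\[
\mathsf q_{jl}(u,u')=h^2\sum_{\max(j,l)<k<n}h\,(\mathcal T_k\hat A_kP_{k,j+1}u,\ P_{k,l+1}u').
\]
The diagonal terms are conditionally independent, and Lemma \ref{energy} bounds each by $Ch^2\Lambda$. Their sum has conditional variance at most $Cnh^4\Lambda^2\le Ch^2\Lambda^2$. The off-diagonal terms are centered, and they are orthogonal unless they involve the same pair $\{j,l\}$. Let $(m',\xi')$ be a copy of $(m,\xi)$ that is independent of it given $\mathcal F_0$. The conditional variance of the off-diagonal sum is at most
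\[
2\sum_{j,l}\E_0\,\mathsf q_{jl}(m_j,m'_l)^2=2\,\E_0\Big(\sum_kh(\hat A_k\xi_k,\mathcal T_k^*\xi'_k)\Big)^2\le Ch\sum_kh\tr(\mathcal T_k^*\Gamma_k\mathcal T_k)\le Ch^2\Lambda^2 .
\]
Here we used Lemma \ref{xi}(b) conditionally on $\xi'$, and then Lemma \ref{xi}(a). Thus $\mathcal Q_0-\E_0\mathcal Q_0=O_2(N^{-3/4})$.

\emph{The mean of $\mathcal Q_0$.} By Lemma \ref{xi}(a),
\[
\E_0\mathcal Q_0=\frac{h\tau^2}2\sum_kh\tr(\mathcal T_k\hat A_k)+h\sum_j\sum_{k\ge j}h\tr\big(\mathcal T_k\hat A_kP_{k,j}U_jP_{k,j}^*\big).
\]
Each trace in the double sum is at most $C\|U_j\|\,\|\mathcal T_k\|_{\HS}\|\hat A_kP_{k,j}\|_{\HS}$ in absolute value. By Lemma \ref{dim}, the second term is bounded by $Ch\Lambda N^{\kappa/2}=O_2(N^{-3/4+\kappa})$. Finally,
\[
\tr(\mathcal T_k\hat A_k)=\frac1N\sum_i\int\nabla\phi_x(X^i_k)\cdot\nabla^2\phi_x(X^i_k)\hat v^i_{k+1}\,\pi(dx)=\frac1{2N}\sum_i\hat v^i_{k+1}\cdot\nabla V(X^i_k).
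\]
This is an average of i.i.d.\ variables, and by \eqref{vL2} it equals $\frac12(v_{kh},\nabla V(X_{kh}))+O_2(N^{-1/2})$. Replacing the Riemann sum by an integral, the first term of $\E_0\mathcal Q_0$ becomes
\[
\frac{h\tau^2}4\int_0^t(v_u,\nabla V(X_u))\,du+O_2(N^{-1})=-\frac{\mathcal D_t(f)}N+O_2(N^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{rep}]
Taylor's formula gives
\[
\la f,\mu^N_t-\bar\mu_t\ra=\la f\circ X_t,\mu^N_0-\bar\mu_0\ra+(\hat v_n,\delta_n)+O_2(N^{-1+2\kappa}).
\]
By \eqref{back} and \eqref{vsup}, $\hat v_{k+1}-\hat v_k=h\hat A_k^*a_k+h\hat B_k\hat v_{k+1}+O(h^2N^{1/4})$ in every coordinate. Let $\Delta_k=\hat A_k\hat v_{k+1}-a_k$. Up to a bias $O(h)$ this is a centered i.i.d.\ average, so $\E\|\Delta_k\|^2\le C/N$ and $\E|\Delta|_2^2\le CN^{-1/2}$. Sum the increments
\[
(\hat v_{k+1},\delta_{k+1})-(\hat v_k,\delta_k)=(\hat v_{k+1}-\hat v_k,\delta_k)+(\hat v_{k+1},\delta_{k+1}-\delta_k)
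\]
using \eqref{delta} and \eqref{res}. The terms in $\hat B_k$ cancel, and we find
\begin{align*}
(\hat v_n,\delta_n)={}&-\sum_kh(a_k,e_k)+\sum_khY_k[a_k]-\mathcal Q+O_2(N^{-3/4+\kappa})\\
&+\sum_kh\Big\{Y_k[\Delta_k]-(a_k,q_k)-(\Delta_k,\tilde r_k)+(\hat v_{k+1},\tilde m_k)+(\hat v_{k+1},\omega_k)\Big\}.
\end{align*}
Each of the five sums on the second line is $O_2(N^{-3/4+3\kappa})$:
\begin{enumerate}
\item The first is centered, with conditional variance at most $Ch|\Delta|_2^2$.
\item The second is at most $|a|_2|q|_2\le C\sqrt t\max_k\|\delta_k\|^2$, because $|a|_2^2\le C+Cth$ by \eqref{vL2}.
\item In the third, the part containing $\hat A_k\xi_k$ has conditional second moment at most $Ch|\Delta|_2^2$, by Lemma \ref{xi}(b). The rest is at most $|\Delta|_2|\tilde r-\hat A\xi|_2$.
\item On $\Omega_N$ the fourth equals the same martingale stopped at $\nu$. By \eqref{stopped}, on $\Omega^0_N$ the latter has conditional variance at most $Ch\Lambda^2N^{-1+4\kappa}$.
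\item By \eqref{vsup} and \eqref{rem}, the fifth is at most $CN^{1/4}(|r|_1\max_k\|\delta_k\|^2+h)$, and $|r|_1\le C$.
\end{enumerate}
Lastly, $\la f\circ X_t,\mu^N_0-\bar\mu_0\ra-\sum_kh(a_k,e_k)=\la F',\mu^N_0-\bar\mu_0\ra$, where $F'$ is \eqref{F} with the time integral replaced by a Riemann sum. Since $\|F'-F_t\|_\infty\le Cth$, replacing $F'$ by $F_t$ costs $O_2(N^{-1})$. Multiply by $\sqrt N$ and apply Lemma \ref{quadratic}.
\end{proof}

\section{Long-Time Behavior of the Backward Equation}\label{long}

Composition with the injective map $X_\infty$ identifies $L^2(\bar\mu_\infty;\R^D)$ with $\mathcal H$. Since $(A_\infty v)(x)$ is continuous in $x$, the operator $I-\Pi$ becomes the projection onto $\ker A_\infty$. Let $H=A_\infty^*A_\infty$. By the spectral theorem, $e^{-uH}\to I-\Pi$ strongly as $u\to\infty$.

\begin{lemma}\label{limit}
Let $f$ be admissible. As $t\to\infty$, $F_t$ has a limit $F_\infty$ in $L^2(\bar\mu_0)$, and $v^t_u$ has a limit $v_u^\infty$ in $\mathcal H$ for each $u$. Moreover,
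\[
\frac{\mathcal D_t(f)}t\to\la f,\mathcal D\ra,\qquad\Sigma_t(f)\to\frac{\alpha\tau^2}2\|\Pi\nabla f\|^2+\Sigma^{\mathcal I}(f),\qquad\sup_t\Sigma_t(f)\le C\|f\|^2_{(M_0)},
\]
where
\begin{equation}\label{frozen}
\Sigma^{\mathcal I}(f)=\Var_{\bar\mu_0}(F_\infty)+\alpha\int_0^\infty\Var_\pi\big[(y-\la\phi_x,\bar\mu_u\ra)(A_uv^\infty_u)(x)\big]du .
\end{equation}
If $f=c\psi(w)$ and $\Pi\nabla f=\nabla f$, then $\Sigma^{\mathcal I}(f)=0$.
\end{lemma}

\begin{proof}
Normalize $\|f\|_{(M_0)}\le1$. Let $\gamma=\nabla f(X_\infty)$, $v^\circ_u=e^{-(t-u)H}\gamma$ and $E_u=A_u-A_\infty$. The difference $\theta=v^t-v^\circ$ solves
\[
\partial_u\theta_u=A_u^*(A_u\theta_u+E_uv^\circ_u)+E_u^*A_\infty v^\circ_u+B_uv_u^t .
\]
We have $\|v^\circ_u\|\le\|\gamma\|$ and $\int_0^t\|A_\infty v^\circ_u\|^2du\le\|\gamma\|^2$. Lemma \ref{energy} and Cauchy--Schwarz give
\begin{equation}\label{compare}
\sup_{T\le u\le t}\|v^t_u-e^{-(t-u)H}\gamma\|\le\epsilon_T:=C\int_T^\infty\rho_u\,du+C\Big(\int_T^\infty\|E_u\|^2du\Big)^{1/2}.
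\end{equation}
By \eqref{hardy}, $\epsilon_T\to0$ as $T\to\infty$. Averaging over $u$ gives the limit of $\mathcal D_t(f)/t$.

By \eqref{compare}, $\limsup_{t\to\infty}\|v^t_T-(I-\Pi)\gamma\|\le\epsilon_T$. The solution map of \eqref{back} from $T$ to $u\le T$ is bounded uniformly in $u$ and $T$. Hence $v^t_u$ is Cauchy as $t\to\infty$, and its limit satisfies
\begin{equation}\label{vinf}
\|v^\infty_u\|\le C\|(I-\Pi)\gamma\| .
\end{equation}

To treat $F_t$ we use $\phi_x=c\,\partial_c\phi_x$ again. Let a superscript $c$ denote the first coordinate of a vector. The inner integral in \eqref{F} equals $c_u(A_u^*a_u)^c=c_u(\partial_uv_u-B_uv_u)^c$. Integrating by parts,
\begin{equation}\label{Fparts}
F_t=(f-c\,\partial_cf)(X_t)+c_0v_0^c+\int_0^t\big(v_u^c\,\partial_uc_u+c_u(B_uv_u)^c\big)du .
\end{equation}
The integrand has norm at most $C\rho_u$ in $L^2(\bar\mu_0)$. So $F_t$ is bounded in $L^2(\bar\mu_0)$, and it converges by dominated convergence.

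The integrand in \eqref{Sigma} equals $\tau^2\|a_u\|^2+O(\rho_u^2)$. With \eqref{vL2} this gives the bound on $\Sigma_t(f)$, and Fatou's lemma shows that \eqref{frozen} is finite. The integral over $[0,T]$ converges to the corresponding part of \eqref{frozen}. On $[T,t]$, equation \eqref{back} gives
\[
2\int_T^t\|a_u\|^2du=\|v^t_t\|^2-\|v^t_T\|^2+O(\epsilon_T).
\]
As $t\to\infty$ and then $T\to\infty$, the right side tends to $\|\gamma\|^2-\|(I-\Pi)\gamma\|^2=\|\Pi\gamma\|^2$. This gives the limit of $\Sigma_t(f)$.

If $\Pi\nabla f=\nabla f$, then $v^\infty=0$ by \eqref{vinf}. If also $f=c\psi(w)$, then $F_\infty=0$ by \eqref{Fparts}.
\end{proof}

\section{Proof of the Main Result}\label{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $J_0=\lceil D/2\rceil+3$. The space $W^{J_0,2}_0(\Theta)$ embeds in $C_b^2(\R^D)$, and the embedding $W^{J-1,2}_0(\Theta)\subset W^{J_0,2}_0(\Theta)$ is Hilbert--Schmidt \cite{Adams}. Hence an orthonormal basis $(f_j)$ of $W^{J-1,2}_0(\Theta)$ satisfies
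\begin{equation}\label{HS}
\sum_j\|f_j\|^2_{C_b^2}<\infty .
\end{equation}
The two limiting quadratic forms in Lemma \ref{limit} therefore have finite trace. They define the Gaussian elements $\mathcal G$ and $\mathcal I$, which we take to be independent.

Let $t_N\to t_*\in[0,\infty]$ and $t_N/\sqrt N\to s<\infty$. Rounding $t_N$ down to a multiple of $h$ changes $\eta^N_{t_N}$ by $O(N^{-1/2})$, so we may apply Lemma \ref{rep}. By Lemmas \ref{rep} and \ref{limit},
\[
\E\big[1_{\Omega_N}\la f,\eta^N_{t_N}\ra^2\big]\le C\|f\|_{(M)}^2 .
\]
The event $\Omega_N$ does not depend on $f$. So \eqref{HS} bounds $\E[1_{\Omega_N}\|\eta^N_{t_N}\|^2_{W^{-(J-1),2}}]$. Since $\epsilon$ is arbitrary and $W^{-(J-1),2}$ embeds compactly in $W^{-J,2}$, the sequence $\eta^N_{t_N}$ is tight in $W^{-J,2}$.

Fix an admissible $f$. The first two terms on the right of \eqref{repeq} form a sum of independent centered variables. Each summand is $O(N^{-1/4})$, because $\|F_t\|_\infty\le C(1+\sqrt t)$. The total variance is $\Sigma_{t_N}(f)+O(t_Nh)$. The function $t\mapsto\Sigma_t(f)$ is continuous, and Lemma \ref{limit} extends it continuously to $t=\infty$. By Lindeberg's theorem, and again because $\epsilon$ is arbitrary,
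\begin{equation}\label{final}
\la f,\eta^N_{t_N}\ra\longrightarrow\mathcal N\big(s\la f,\mathcal D\ra,\ \Sigma_{t_*}(f)\big).
\end{equation}
Joint convergence follows by linearity in $f$. With tightness, the case $t_*=\infty$ proves (ii).

For constant $t_N=t$, Theorem \ref{old} and \eqref{final} show that $\bar\eta_t$ is centered Gaussian with variance $\Sigma_t$. These laws form a tight family, by \eqref{HS} and the uniform bound in Lemma \ref{limit}. The convergence of $\Sigma_t$ now gives (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{life}]
Let $T_N=o(\sqrt N)$. Any sequence $t_N\le T_N$ has a subsequence converging to some $t_*\in[0,\infty]$. By the preceding proof, along it $\eta^N_{t_N}$ and $\bar\eta_{t_N}$ both converge to the centered Gaussian law with variance $\Sigma_{t_*}$. This proves \eqref{valid}.

For the converse, let $f$ be a smooth function with compact support in $\Theta$ that equals $V$ near $\supp\bar\mu_\infty$. Then $\la f,\mathcal D\ra=-\frac{\alpha\tau^2}4\|(I-\Pi)\nabla V\|^2$. Suppose that this is zero. The first coordinate of every field in the range of $\Pi$ is a function of $w$ alone, since this is true of each $\nabla\phi_x$. On the other hand,
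\[
\partial_cV=2c\int\sigma'(w\cdot x)^2|x|^2\pi(dx),
\]
and the integral is positive for Lebesgue almost every $w$. So $\bar\mu_\infty$ is carried by the union of a graph over $w$ and a Lebesgue null set. This is impossible: $\bar\mu_0$ has a density and $X_\infty$ is bi-Lipschitz, so $\bar\mu_\infty$ has a density. Thus $\mathcal D\ne0$.

If $T_N\ge s\sqrt N$ along a subsequence, with $s>0$, take $t_N=s\sqrt N$. By Theorem \ref{main}, $\eta^N_{t_N}$ and $\bar\eta_{t_N}$ have different limit laws, so \eqref{valid} fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gff}]
Let $f=c\psi$ with $\Pi\nabla f=\nabla f$. Then $\la f,\mathcal D\ra=0$, and $\Sigma^{\mathcal I}(f)=0$ by Lemma \ref{limit}. Since $|\nabla f|^2=\psi^2+c^2|\nabla\psi|^2$, we obtain \eqref{dirichlet}.

Now let $\sigma$ be real analytic, let $\mathcal X$ have an interior point, and let $u$ be orthogonal to the range of $\Pi$. The real analytic function $x\mapsto(u,\nabla\phi_x)$ vanishes on $\mathcal X$, hence on $\R^d$. Differentiating at $x=0$ shows that $u$ is orthogonal to $\nabla(c\,p(w))$ for every monomial $p$ whose degree $j$ satisfies $\sigma^{(j)}(0)\ne0$. Polynomials are dense in $C^1$ on balls, and odd polynomials are dense among odd functions. All odd derivatives of $\tanh$ at zero are nonzero. The last two claims follow.
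\end{proof}

\section{Conclusion}\label{conclusion}

When the mean-field limit converges at an integrable rate, the Gaussian approximation of \cite{SS2} holds for $o(N^{3/2})$ steps. With noisy labels and a nondegenerate model it fails at that order, through a drift in the directions that the data do not constrain. In the constrained directions the signed measure of the network fluctuates as a Gaussian free field. We have not treated label noise whose variance depends on the input, or slower convergence of the mean-field limit. The size of the drift suggests that the law of large numbers itself fails after $N^2$ steps. Proving this without a spectral gap would require estimates beyond those given here.

\appendix
\section{Proof of Lemma \ref{quad}}\label{appA}

Let $\mathcal W=W^{m,2}(Q)$ with $m>D$. Let $\mathsf S:\mathcal W\to\R^N$ be evaluation at the points $Z^i_0$, where $\R^N$ has the normalized inner product. Set $\hat K=\mathsf S^*\mathsf S$, $K=\E\hat K$ and $\lambda=N^{-1/2}$. Let $\mathsf e\in\mathcal W$ represent the functional $\mu^N_0-\bar\mu_0$. Point evaluations are uniformly bounded on $\mathcal W$, so independence gives
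\[
\E\|\mathsf e\|^2+\E\|\hat K-K\|^2_{\HS}\le\frac CN,\qquad\E\big(\mathsf e,(K+\lambda)^{-1}\mathsf e\big)\le\frac1N\tr\big(K(K+\lambda)^{-1}\big).
\]

Extend functions in $\mathcal W$ to periodic functions on a larger box and truncate their Fourier series. This approximates the embedding $\mathcal W\subset C(\bar Q)$ by maps of rank less than $j$, with error $Cj^{1/2-m/D}$. Since $(K\psi,\psi)\le\|\psi\|_\infty^2$, the $j$-th eigenvalue of $K$ is at most $Cj^{1-2m/D}$. For large $m$ the trace above is therefore at most $CN^\kappa$.

By Markov's inequality, with probability at least $1-\epsilon$,
\[
\|\mathsf e\|\le CN^{-1/2},\qquad K+\lambda\le C(\hat K+\lambda),\qquad\big(\mathsf e,(K+\lambda)^{-1}\mathsf e\big)\le CN^{-1+\kappa}.
\]
Take $\beta=-\mathsf S(\hat K+\lambda)^{-1}\mathsf e$. The error of the reweighted average is represented by $\mathsf S^*\beta+\mathsf e=\lambda(\hat K+\lambda)^{-1}\mathsf e$. Since inversion reverses the order of positive operators,
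\[
\|\beta\|^2+\lambda^{-1}\|\mathsf S^*\beta+\mathsf e\|^2=\big(\mathsf e,(\hat K+\lambda)^{-1}\mathsf e\big)\le CN^{-1+\kappa}.
\]
This proves the lemma. \qed

\section{An auxiliary lemma}\label{appB}

The following instance of the strong stable manifold construction shows that Assumption \ref{A2}(b) allows any input law and any compactly supported final measure.

\begin{lemma}\label{example}
Let $\mu$ be a compactly supported probability measure with $\la V,\mu\ra>0$, and let $g^*(x)=\la\phi_x,\mu\ra$. There is a compactly supported $\bar\mu_0$ whose mean-field flow is not constant, converges to $\mu$, and has $\rho_t$ decaying exponentially.
\end{lemma}

\begin{proof}
We seek $\bar\mu_t$ as the image of $\mu$ under $z\mapsto z+\theta_t(z)$, with $\theta_t\in\mathcal C=C(\supp\mu;\R^D)$. Let $(A\theta)(x)=\int\nabla\phi_x\cdot\theta\,d\mu$ and $H=A^*A$. The equation is $\partial_t\theta=-H\theta+\mathcal R(\theta)$, where $\mathcal R$ is smooth on $\mathcal C$ and vanishes to second order at zero.

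On $L^2(\mu;\R^D)$ the operator $H$ has trace $\la V,\mu\ra>0$. So it has a largest eigenvalue $\lambda>0$, with an eigenvector $\bar\theta\in\mathcal C$. Since $H$ maps $L^2$ boundedly into $\mathcal C$, the identity $e^{uH}=I+H\int_0^ue^{u'H}du'$ gives $\|e^{uH}\|_{\mathcal C\to\mathcal C}\le Ce^{\lambda u}$. If $\bar\theta$ is scaled to be small, the map
\[
\theta\longmapsto\Big(e^{-\lambda t}\bar\theta-\int_t^\infty e^{(u-t)H}\mathcal R(\theta_u)\,du\Big)_{t\ge0}
\]
is a contraction of a small ball for the norm $\sup_te^{\lambda t}\|\theta_t\|_{\mathcal C}$. Its fixed point solves the equation. It satisfies $\bar r_t=e^{-\lambda t}A\bar\theta+O(e^{-2\lambda t})$, and $A\bar\theta\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adams} R. A. Adams. \emph{Sobolev Spaces}. Academic Press, 1975.

\bibitem{AZM} S. Anand, G. Zhang and S. Martiniani. Emergent universal long-range structure in random-organizing systems. arXiv:2505.22933.

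\bibitem{Bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{BGVV} G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.

\bibitem{CRBV} Z. Chen, G. M. Rotskoff, J. Bruna and E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. \emph{NeurIPS}, 2020. arXiv:2008.09623.

\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem{DML} A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.

\bibitem{DGL} A. Descours, A. Guillin, G. Lacour, M. Michel, B. Nectoux and P. Stos. Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process. arXiv:2606.05982.

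\bibitem{DGMN} A. Descours, A. Guillin, M. Michel and B. Nectoux. Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{GGK} B. Gess, R. S. Gvalani and V. Konarovskyi. Conservative SPDEs as fluctuating mean field limits of stochastic gradient descent. arXiv:2207.05705.

\bibitem{GB} M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

\bibitem{GNS} A. Guillin, B. Nectoux and P. Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842.

\bibitem{LS} T. Lebl\'e and S. Serfaty. Fluctuations of two dimensional Coulomb gases. \emph{Geom. Funct. Anal.} 28, 2018.

\bibitem{LWA} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.

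\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.

\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{RV} B. Rider and B. Vir\'ag. The noise in the circular law and the Gaussian free field. \emph{Int. Math. Res. Not.}, 2007.

\bibitem{RVE} G. M. Rotskoff and E. Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. \emph{Comm. Pure Appl. Math.} 75, 2022.

\bibitem{SSP} A. Shalova, A. Schlichting and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.

\bibitem{SS1} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J. Appl. Math.} 80, 2020.

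\bibitem{SS2} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a central limit theorem. \emph{Stochastic Process. Appl.} 130, 2020.

\end{thebibliography}

\end{document}
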